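# THE EXACT PRICE OF UNCERTAIN NODES IN ROBUST INTERPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust interpolation problem of El Ghaoui and Lebret, with $k$ data values, $k$ coefficients, and nodes known only to within $\alpha$ times the mean spacing. We treat trigonometric polynomials, and algebraic polynomials on $[-1,1]$ with node errors measured in the angle $\arccos x$. For equispaced (resp., Chebyshev) nodes and $\alpha\le 1/4$, the optimal worst-case residual is at most $\tan\pi\alpha$ times the Euclidean norm of the data. As $k\to\infty$, this constant is exact, and no other placement of the nodes improves it. For the $\ell^p$ norm, $2\le p<\infty$, the same statements hold with the constant $\cot(\pi/2p)\tan\pi\alpha$, for $\alpha\le 1/(2p)$. Below this threshold, ordinary interpolation has a strictly larger limiting constant, whatever its nodes.

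**Key words.** robust least squares, robust interpolation, uncertain nodes, Chebyshev nodes, Kadec's theorem, discrete Hilbert transform

**AMS subject classifications.** 65D05, 41A44, 42A15, 90C47

**Notation.** Throughout, $2\le p<\infty$ and $1/p+1/q=1$. For $\alpha>0$ we put
$$a=\pi\alpha,\qquad h=\cot\frac{\pi}{2p}=\tan\frac{\pi}{2q},\qquad \lambda=h\tan a .$$
Unless otherwise stated, $\alpha\le 1/(2p)$, so that $a\le\pi/4$ and $\tan a\le\lambda\le1$. We write $\nu(g)$ for $\int g\,d\nu$, and $\varepsilon_x$ for the unit mass at $x$. For a trigonometric sum $u$, $\hat u(\xi)$ is the coefficient of $e^{i\xi\theta}$.

## 1. Introduction

Suppose that a polynomial $f$ should take given values $b_1,\dots,b_k$ at distinct nodes $\theta_1,\dots,\theta_k$, and that each node carries an error of size at most $\rho$. We consider two spaces $\mathcal P$ of real functions, both of dimension $k$.

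- **Case T.** Here $k=2n+1$, the nodes lie in $[0,2\pi)$, and $\mathcal P$ consists of the trigonometric polynomials of degree at most $n$. We set $N=k$. The *standard nodes* are $\theta_j=2\pi(j-1)/k$.
- **Case A.** Here $k=n+1$, the nodes lie in $[0,\pi]$, and $\mathcal P$ consists of the algebraic polynomials of degree at most $n$ in $\cos\theta$. We set $N=2k$. The *standard nodes* are the Chebyshev nodes $\theta_j=(2j-1)\pi/(2k)$.

In both cases the mean spacing is $2\pi/N$, and we take $\rho=2\pi\alpha/N$. The worst-case residual of $f\in\mathcal P$ is
$$r(\theta,b,f)=\max_{\|\delta\|_\infty\le\rho}\big\|\big(f(\theta_j+\delta_j)-b_j\big)_{j=1}^k\big\|_p .\tag{1}$$
A *robust interpolant* is a minimizer of (1).

El Ghaoui and Lebret [4, section 7.6] posed this problem as an instance of structured robust least squares (RLS), for $p=2$ and algebraic polynomials with a common error bound on the abscissae. They bounded its value by semidefinite programming (SDP) and computed an example with three nodes. We ask how small a residual can be promised before the data are seen, and where the nodes should be put. The quantity of interest is thus
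$$R(\theta)=\max_{\|b\|_p=1}\ \min_{f\in\mathcal P}\ r(\theta,b,f).\tag{2}$$
The choice $f=0$ shows that $R\le1$. We denote by $R_{\rm LS}(\theta)$ the corresponding maximum when $f$ is the ordinary interpolant, that is, the least squares (LS) solution of the nominal equations.

Earlier work on perturbed nodes concerns $R_{\rm LS}$ and related stability constants. Kadec's $1/4$ theorem [5] rests on the quantity $1-\cos a+\sin a$. Yu and Townsend [12, Theorem 2.1] showed that this quantity bounds $R_{\rm LS}$, hence $R$, for the standard nodes of case T and $p=2$. This is the best bound on (2) that we know of. For $p>2$, Lyubarskii and Seip [6] and Marzo and Seip [7] identified $1/(2p)$ as the stability threshold of the uniform grid, by means of Muckenhoupt weights. Quantitative lower frame bounds are studied in [1], and angular perturbations of Chebyshev-type nodes in [11]. To our knowledge, the min-max quantity (2) has not been determined.

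Our main result is that, in both cases,
$$\lim_{k\to\infty}\ \inf_\theta R(\theta)=\cot\frac{\pi}{2p}\,\tan\pi\alpha\qquad\Big(0<\alpha\le\frac1{2p}\Big).\tag{3}$$
The standard nodes achieve the right-hand side as an upper bound for every $k$. We also show that ordinary interpolation cannot reach (3) when $\alpha<1/(2p)$, even if its nodes are chosen freely.

Section 2 collects three lemmas. Section 3 proves the upper bound for standard nodes, and section 4 the lower bounds for arbitrary nodes. Section 5 relates the results to Kadec's theorem. Two technical proofs are in the appendices.

## 2. Preliminary results

**2.1. Duality.** A family $\nu=(\nu_1,\dots,\nu_k)$ of real measures on $[-1,1]$ is *annihilating* if
$$\sum_j\int f(\theta_j+\rho x)\,d\nu_j(x)=0\quad\text{for all } f\in\mathcal P.$$
Let $s_j=\nu_j(1)$ be the mass of $\nu_j$, let $t_j$ be its total variation, and let $t_j^\circ$ be its total variation outside $\{0\}$.

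**LEMMA 2.1.** *$R(\theta)$ is the least constant such that $\|s\|_q\le R(\theta)\|t\|_q$ for all annihilating families. These families also satisfy $\|s\|_q\le R_{\rm LS}(\theta)\|t^\circ\|_q$.*

*Proof.* Each $\delta_j$ enters only one coordinate of (1). Hence $\min_f r(\theta,b,f)$ is the distance, in the $\ell^p$-sum of $k$ copies of $C[-1,1]$, from the family of constants $(b_j)$ to the subspace of families $(f(\theta_j+\rho\,\cdot))$. By the Hahn–Banach theorem, it equals the maximum of $b^Ts$ over annihilating families with $\|t\|_q\le1$. Maximizing over $b$ gives the first claim.

For the second, write $b^Ts=\sum_j\int(b_j-f(\theta_j+\rho x))\,d\nu_j$, where $f$ is the ordinary interpolant. The integrands vanish at $x=0$, and Hölder's inequality applies. ☐

**2.2. Multipliers.** For a vector $y$ indexed by $N$ equispaced points $\theta_j$ of the circle, put
$$\tilde y(\xi)=\sum_j y_je^{il\theta_j},\qquad \xi=2\pi l/N,\quad -N/2<l\le N/2 .$$
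The *multiplier* $g$ is the operator that multiplies $\tilde y(\xi)$ by $g(\xi)$.

We use the theorem of Bañuelos and Kwaśnicki [2]: convolution with the sequence $1/(\pi m)$, $m\ne0$, has norm $h$ on $\ell^p(\mathbf Z)$ and on $\ell^q(\mathbf Z)$. For $p=2$, Parseval's identity suffices. The passage to periodic sequences below is standard transference; compare [3].

**LEMMA 2.2.** *On $\ell^q$, a power series $g$ in $\xi^2$ with nonnegative coefficients, convergent at $\pi$, has multiplier norm at most $g(\pi)$. The multiplier equal to $\xi$ on $(-\pi,\pi)$ and to $0$ at $\pi$ has norm at most $\pi h$.*

*Proof.* The absolute values of the Fourier coefficients of $\xi^2$ on $[-\pi,\pi]$ sum to $\pi^2$. This proves the first claim.

The Fourier coefficients of $\xi$ are $i(-1)^m/m$, so the associated convolution has norm $\pi h$ on $\ell^q(\mathbf Z)$. Its Fejér means are averages of modulated copies of it and obey the same bound. Their kernels are finite, so the bound passes to periodic sequences by truncation to long windows. Finally, the Fejér means converge pointwise to the stated multiplier. ☐

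**2.3. An inequality at one node.** For $|z|\le\pi/4$, $|x|\le1$, and $m\ge1$, define
$$c_m(z)=\frac{z^2}{\pi^2m^2-z^2},\qquad c_0(z)=1-\sum_{m\ge1}c_m(z)=\frac{1+z\cot z}{2},$$
$$\gamma_m(x)=2(-1)^m\cos\pi mx-1,\qquad \eta_m(x)=x-\frac{2(-1)^m\sin\pi mx}{\pi m},\qquad\eta_0(x)=x .$$
Then
$$\frac{z}{\sin z}\,e^{izx}=c_0(z)-\sum_{m\ge1}c_m(z)\gamma_m(x)+iz\sum_{m\ge0}c_m(z)\eta_m(x).\tag{4}$$
Indeed, the real part is the Fourier series
$$\frac{z\cos zx}{\sin z}=1-2\sum_{m\ge1}(-1)^mc_m(z)\cos\pi mx,$$
and the imaginary part follows by integration in $x$. All the series converge uniformly.

Put $w_m=c_m(a)$ and $\tau=a\cot a$. Then $\sum_{m\ge0}w_m=1$ and $w_0=\tau+\sum_{m\ge1}w_m$. Taking $z=a$ in (4) gives
$$\sum_{m\ge1}w_m(1-\gamma_m(x))=\frac{a(\cos ax-\cos a)}{\sin a},\qquad\sum_{m\ge0}w_m\eta_m(x)=\frac{\sin ax}{\sin a}.\tag{5}$$

The next lemma is the heart of the upper bound. Moving mass from the endpoints into the interval can increase the even terms of (4), but it decreases the odd terms by at least as much.

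**LEMMA 2.3.** *A real measure $\nu$ on $[-1,1]$, with mass $s$ and total variation $t$, satisfies*
$$\sum_{m\ge1}w_m\big(|\nu(\gamma_m)|^q-|s|^q\big)+\tau\lambda^q\sum_{m\ge0}w_m|\nu(\eta_m)|^q\le\tau\lambda^qt^q .$$

*Proof.* Assume $t=1$, and let $D=\int(\cos ax-\cos a)\,d|\nu|\ge0$.

*Even terms.* For real $y,s$ we have
$$|y|^q-|s|^q\le q\,|y-s|\,\big(|y+s|/2\big)^{q-1}.\tag{6}$$
To see this, assume $|y|>|s|$ and put $u=|y|-|s|$, $v=|y|+|s|$. Since $1<q\le2$, the derivative of the $q$th power is concave. The left side is therefore at most $qu(v/2)^{q-1}$, which in turn is at most $qv(u/2)^{q-1}$. One of these two numbers is the right side of (6).

Take $y=\nu(\gamma_m)$. Then $|y+s|\le2$, because $|\gamma_m+1|\le2$. Also $|y-s|\le\int(1-\gamma_m)\,d|\nu|$, because $\gamma_m\le1$. By (5) and (6),
$$\sum_{m\ge1}w_m\big(|\nu(\gamma_m)|^q-|s|^q\big)\le\frac{qaD}{\sin a}.\tag{7}$$

*Odd terms.* We have $w_m\le\frac{16}{15}a^2/(\pi m)^2$ for $m\ge1$, and
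$$\sum_{m\ge1}\frac{\sin^2\pi mx}{(\pi m)^4}=\frac{x^2(1-|x|)^2}{6}.$$
It follows that $\sum_m w_m(\eta_m(x)-x)^2\le\frac{32}{45}a^2x^2(1-|x|)^2$. On the other hand, concavity of the sine gives
$$\cos ax-\cos a\ge\tfrac12a(1-x^2)\sin a\ge a|x|(1-|x|)\sin a .$$
By Minkowski's inequality, the numbers $y_m=\nu(\eta_m)$ thus satisfy $\sum_m w_m(y_m-y_0)^2\le D^2/\sin^2a$. This bounds their variance with respect to the weights $w_m$.

By (5), their mean is $S/\sin a$, where $S=\nu(\sin ax)$. Since $|\nu|$ is a probability measure, $S^2+(D+\cos a)^2\le1$. Consequently,
$$\sum_{m\ge0}w_my_m^2\le\frac{S^2+D^2}{\sin^2a}\le1-\frac{2D\cos a}{\sin^2a}.$$
Using $|y|^q\le1+\frac q2(y^2-1)$, we obtain
$$\sum_{m\ge0}w_m|y_m|^q\le1-\frac{qD\cos a}{\sin^2a}.\tag{8}$$

Finally, $\lambda^q\ge\lambda^2\ge\tan^2a$, so $\tau\lambda^q\cos a/\sin^2a\ge a/\sin a$. Adding (7) to $\tau\lambda^q$ times (8) proves the lemma. ☐

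## 3. Standard nodes

**THEOREM 3.1.** *Let $2\le p<\infty$ and $0<\alpha\le1/(2p)$. In cases T and A, for the standard nodes, every $k$, and every $b$,*
$$\min_{f\in\mathcal P}r(\theta,b,f)\le\cot\frac{\pi}{2p}\,\tan(\pi\alpha)\,\|b\|_p .$$

*Proof.* By Lemma 2.1, we must show that $\|s\|_q\le\lambda\|t\|_q$ for an annihilating family $\nu$.

In case A, adjoin the nodes $-\theta_j$, carrying the reflections of the measures $\nu_j$. This doubles $\|s\|_q^q$ and $\|t\|_q^q$. In both cases we now have $N$ equispaced nodes, and a family that annihilates $e^{il\theta}$ for $|l|<N/2$.

Define vectors $G_m=(\nu_j(\gamma_m))_j$ and $E_m=(\nu_j(\eta_m))_j$. With $z=l\rho=\alpha\xi$, formula (4) turns the annihilation condition into
$$\tilde s(\xi)=\sum_{m\ge1}\frac{c_m(z)}{c_0(z)}\tilde G_m(\xi)-i\alpha\xi\sum_{m\ge0}\frac{c_m(z)}{c_0(z)}\tilde E_m(\xi),\qquad|\xi|<\pi .\tag{9}$$
The frequency $\xi=\pi$ occurs only in case A. There $\tilde s(\pi)=\tilde G_m(\pi)=0$, since these vectors are even and $\cos k\theta_j=0$. So (9) also holds at $\pi$, if the factor $\xi$ is replaced by $0$.

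Each ratio $c_m/c_0$ is a power series in $z^2$ with nonnegative coefficients, convergent at $z=a$. This follows by expanding $1/c_0=1/(1-\sum_{m\ge1}c_m)$ as a geometric series. Lemma 2.2 and the identity $ha=\tau\lambda$ now give
$$w_0\|s\|_q\le\sum_{m\ge1}w_m\|G_m\|_q+\sum_{m\ge0}\tau w_m\,\|\lambda E_m\|_q .$$
The weights on the right sum to $w_0$. By convexity, the inequality persists when every norm is raised to the power $q$. Subtracting $\sum_{m\ge1}w_m\|s\|_q^q$, we find
$$\tau\|s\|_q^q\le\sum_{m\ge1}w_m\big(\|G_m\|_q^q-\|s\|_q^q\big)+\tau\lambda^q\sum_{m\ge0}w_m\|E_m\|_q^q .$$
The right side is a sum over the nodes. By Lemma 2.3 it is at most $\tau\lambda^q\|t\|_q^q$. ☐

**REMARK 3.1.** For $p=2$, a robust interpolant is the exact solution of an SDP. One minimizes $\|e\|_2$ subject to $e_j\pm(f-b_j)\ge0$ on $[\theta_j-\rho,\theta_j+\rho]$, and such univariate constraints are semidefinite representable [8].

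**REMARK 3.2.** Theorem 3.1 also covers the error model of [4], in which all abscissae $\cos\theta_j$ have the same absolute error bound, provided this bound is at most $2\sin\frac{\pi\alpha}{2k}\sin\frac{\pi(1-\alpha)}{2k}$. Such errors change each Chebyshev angle by at most $\rho$. We make no claim of sharpness for that model.

## 4. Arbitrary nodes

We now fix $p$ and $\alpha$, and consider any sequence of node vectors with $k\to\infty$.

**THEOREM 4.1.** *Let $2\le p<\infty$ and $0<\alpha\le1/(2p)$. In cases T and A,*
$$\liminf_{k\to\infty}R(\theta)\ge h\tan a,\qquad\liminf_{k\to\infty}R_{\rm LS}(\theta)\ge1-\cos a+h\sin a .$$

The proof builds annihilating families by multiplying the barycentric weights by slowly varying amplitudes. Put
$$\begin{aligned}&\text{case T:}&&d(\theta,\theta')=2\sin\tfrac12(\theta-\theta'),&&\kappa=\tfrac12,\\&\text{case A:}&&d(\theta,\theta')=2\cos\theta-2\cos\theta',&&\kappa=0 .\end{aligned}$$
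The barycentric weights and the Lagrange polynomials are
$$\beta_j=\prod_{i\ne j}d(\theta_j,\theta_i)^{-1},\qquad L_j(\theta)=\beta_j\prod_{i\ne j}d(\theta,\theta_i).$$
Let $\Theta$ be the list of $N$ points formed by the $\theta_j$ in case T, and by the $\pm\theta_j$ in case A.

**4.1. Distribution of the nodes.** The first lemma is in the spirit of the classical potential theory of interpolation nodes [10].

**LEMMA 4.2.** *If $R(\theta)\le R_0<1$ along the sequence, then $\sum_{\vartheta\in\Theta}e^{-im\vartheta}=o(N)$ for each integer $m\ge1$.*

*Proof.* See Appendix A. ☐

**4.2. Constructing annihilating families.** A finite trigonometric sum $W$ is *admissible* if its frequencies are positive and lie in $\mathbf Z+\kappa$, and if, in case A, its coefficients are real. Given such a $W$ and a constant $c>0$, set
$$u_{\pm1}=\frac12\Big(c\operatorname{Re}W\mp\frac{\operatorname{Im}W}{\sin a}\Big),\qquad u_0=(1-c\cos a)\operatorname{Re}W .\tag{10}$$
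Then $\sum_{y=-1}^1e^{-iya}u_y=W$. In case A we also have $u_{-y}(\theta)=u_y(-\theta)$.

**LEMMA 4.3.** *Under the conclusion of Lemma 4.2, there are real functions $u_0^{(k)}$, converging uniformly to $u_0$, such that for large $k$ the following family is annihilating:*
$$\nu_j=\beta_j\big(u_{-1}(\theta_j)\varepsilon_{-1}+u_0^{(k)}(\theta_j)\varepsilon_0+u_1(\theta_j)\varepsilon_1\big).$$

*Proof.* For $\xi\in\mathbf Z+\kappa$, let $M(\xi)=\sum_j\beta_je^{-i\xi\theta_j}$ in case T, and $M(\xi)=\sum_j\beta_j\cos\xi\theta_j$ in case A. Put $O(z)=\prod_{\vartheta\in\Theta}(1-ze^{-i\vartheta})$. Partial fractions give, in the two cases respectively,
$$\sum_j\frac{\beta_je^{i(n-1/2)\theta_j}}{1-ze^{-i\theta_j}}=\text{const}\cdot\frac{z^{2n}}{O(z)},\qquad\sum_j\frac{\beta_j(1-z^2)}{1-2z\cos\theta_j+z^2}=\frac{z^n(1-z^2)}{O(z)} .$$
Comparing coefficients, we obtain, for some constant $C$,
$$M(\xi)=0\quad(|\xi|<n+\kappa),\qquad\sum_{m\ge0}M(n+\kappa+m)z^m=C\,\Gamma(z),\tag{11}$$
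where $\Gamma=1/O$ in case T and $\Gamma=(1-z^2)/O$ in case A.

Consider any three real trigonometric sums $u_y$ with frequencies in $\mathbf Z+\kappa$ of modulus less than $n$, having the above symmetry in case A. The associated family, applied to $f\in\mathcal P$, gives $\sum_j\beta_jQ(\theta_j)$, where $Q(\theta)=\sum_yu_y(\theta)f(\theta+y\rho)$. In case A the function $Q$ is even. So in both cases the value is $\sum_{|l|\le n}\hat f(-l)J_l$, where
$$J_l=\sum_ye^{-ily\rho}\sum_\xi\hat u_y(-\xi)M(l+\xi),\qquad J_{-l}=\overline{J_l}.$$

Let $U_y(z)=\sum_{m\ge0}\hat u_y(-\kappa-m)z^{-m}$. By (11), for $0\le m\le n$, the number $J_{n-m}$ is $C$ times the coefficient of $z^{-m}$ in
$$\sum_ye^{-iny\rho}\,U_y(ze^{-iy\rho})\,\Gamma(ze^{-iy\rho}).$$
Since $\Gamma(0)=1$, all these coefficients vanish if we replace $U_0$ by
$$U_0^{(k)}(z)=-\Big[\sum_{y=\pm1}e^{-iny\rho}\,U_y(ze^{-iy\rho})\,\frac{\Gamma(ze^{-iy\rho})}{\Gamma(z)}\Big]_{\le0},\tag{12}$$
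where the bracket retains the nonpositive powers of $z$.

Formula (12) determines a real sum $u_0^{(k)}$ whose degree is at most that of $W$. In case A the two terms of (12) have conjugate coefficients, so $U_0^{(k)}$ has real coefficients and $u_0^{(k)}$ is even.

It remains to pass to the limit. By Lemma 4.2, each fixed Taylor coefficient of $\log\Gamma$ is $o(N)$. As $\rho=O(1/N)$, the ratio $\Gamma(ze^{-iy\rho})/\Gamma(z)$ tends to $1$ coefficientwise. Also $n\rho\to a$. Hence $U_0^{(k)}\to-\sum_{y=\pm1}e^{-iya}U_y$. This limit is $U_0$, because $W$ has only positive frequencies. ☐

**4.3. Choosing the amplitudes.** We have no control over where the weights $\beta_j$ concentrate. The next lemma shows that none is needed.

**LEMMA 4.4.** *Let $\sigma$ be a probability measure on $[0,2\pi]$ in case T, or on $[0,\pi]$ in case A. For each $\epsilon\in(0,1)$ there is an admissible $W$ such that $Z=\max(|\operatorname{Re}W|,\,h|\operatorname{Im}W|)$ satisfies*
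$$\|\operatorname{Re}W\|_{L^q(\sigma)}\ge(1-\epsilon)\|Z\|_{L^q(\sigma)}>0 .$$

*Proof.* See Appendix B. ☐

*Proof of Theorem 4.1.* Both asserted bounds are at most $1$, and $R\le R_{\rm LS}$. If either bound fails, it therefore fails along a subsequence on which $R\le R_0<1$. Lemmas 4.2 and 4.3 apply to this subsequence. We may also assume that the probability measures proportional to $\sum_j|\beta_j|^q\varepsilon_{\theta_j}$ converge weakly to some $\sigma$.

Take $W$ from Lemma 4.4. For $0<c\le1/(h\sin a)$, the functions (10) satisfy
$$|u_1|+|u_{-1}|\le\frac{Z}{h\sin a},\qquad u_{-1}+u_0+u_1=(1+c-c\cos a)\operatorname{Re}W .$$
The families of Lemma 4.3 thus have
$$\liminf\frac{\|s\|_q}{\|t^\circ\|_q}\ge(1-\epsilon)(1+c-c\cos a)\,h\sin a .\tag{13}$$

With $c=1/(h\sin a)$, Lemma 2.1 yields $\liminf R_{\rm LS}\ge(1-\epsilon)(1-\cos a+h\sin a)$.

The choice $c=1/\cos a$ is allowed, since $\lambda\le1$. It gives $u_0=0$, so $u_0^{(k)}\to0$ uniformly and (13) holds with $t$ in place of $t^\circ$. Hence $\liminf R\ge(1-\epsilon)h\tan a$.

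As $\epsilon$ is arbitrary, neither bound fails. ☐

**COROLLARY 4.5.** *Let $2\le p<\infty$. In cases T and A, formula (3) holds, and the standard nodes attain the limit. For $\alpha\ge1/(2p)$, we have $\inf_\theta R(\theta)\to1$.*

*Proof.* Combine Theorems 3.1 and 4.1. For the last claim, note that $R$ is nondecreasing in $\alpha$ and at most $1$. ☐

In particular, let $p=2$ and $\alpha\ge1/4$. Wherever the nodes are put, there are data for which the robust interpolant is asymptotically no better than the zero polynomial.

## 5. Link with Kadec's theorem

**5.1. RLS and LS.** The two bounds of Theorem 4.1 differ by
$$(1-\cos a+h\sin a)-h\tan a=(1-\cos a)(1-\lambda),$$
which is positive for $0<\alpha<1/(2p)$. For large $k$, robust interpolation at the standard nodes therefore gives a better guarantee than ordinary interpolation at any nodes.

For $p=2$ and case T, Theorem 4.1 also shows that the estimate of [12] is asymptotically exact. Kadec's quantity is thus the limiting constant of the LS solution, and $\tan\pi\alpha$ is that of the RLS solution. Table 1 lists some values.

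TABLE 1. *Limiting constants for $p=2$ and equispaced nodes.*

| $\alpha$ | .05 | .10 | .15 | .20 | .25 |
|---|---|---|---|---|---|
| RLS | .158 | .325 | .510 | .727 | 1 |
| LS | .169 | .358 | .563 | .779 | 1 |

**5.2. Stability of perturbed samples.** Theorem 3.1 supplies an explicit constant in the whole stability range found in [7] for $p\ge2$.

**COROLLARY 5.1.** *Let $2\le p<\infty$ and $0<\alpha<1/(2p)$, and take the standard nodes. If $\|\delta\|_\infty,\|\delta'\|_\infty\le\rho$ and $f\in\mathcal P$, then*
$$\|(f(\theta_j+\delta_j'))_j\|_p\le\frac{\sin(\frac{\pi}{2p}+\pi\alpha)}{\sin(\frac{\pi}{2p}-\pi\alpha)}\,\|(f(\theta_j+\delta_j))_j\|_p .$$

*Proof.* Let $T$ and $T'$ be the two sampling maps. For each $b$, Theorem 3.1 gives $g\in\mathcal P$ with $\|Tg-b\|_p\le\lambda\|b\|_p$ and $\|T'g\|_p\le(1+\lambda)\|b\|_p$. Apply this repeatedly to the remainder $b-Tg$. Since $T$ is invertible, summing the geometric series gives $\|T'T^{-1}\|\le(1+\lambda)/(1-\lambda)$, which is the stated ratio. ☐

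## 6. Conclusions

For $2\le p<\infty$ and $\alpha\le1/(2p)$, the best guarantee for robust interpolation with many nodes is $\cot(\pi/2p)\tan\pi\alpha$. Equispaced and Chebyshev nodes provide it for every $k$.

Three questions are left open. We have not treated $p<2$, since Lemma 2.3 uses $q\le2$. We do not know whether the standard nodes are optimal for each fixed $k$. Finally, the best constant for algebraic polynomials under a common absolute error bound, as in Remark 3.2, remains to be found.

## Appendix A. Proof of Lemma 4.2

If two intervals $[\theta_j-\rho,\theta_j+\rho]$ meet on the circle, opposite unit masses at a common point give $R=1$ by Lemma 2.1. So the intervals are disjoint, and an arc of length $\rho$ contains at most two points of $\Theta$.

Pass to a subsequence along which the uniform probability measures on $\Theta$ converge weakly to $\mu$. Since $N\rho=2\pi\alpha$, the measure $\mu$ has a bounded density. We must show that $\mu$ is uniform.

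Let $K(\theta)=\log|2\sin(\theta/2)|$ and $P=K*\mu$. The function $P$ is continuous. Suppose that $\theta$ is at distance at least $\rho$ from the points of $\Theta$ that come from the nodes $\theta_i$, $i\ne j$. Then, uniformly in such $\theta$ and in $j$,
$$\frac1N\sum_{i\ne j}\log|d(\theta,\theta_i)|=P(\theta)+o(1).\tag{A.1}$$
Indeed, $\log|d(\theta,\theta_i)|$ equals $K(\theta-\theta_i)$ in case T, and $K(\theta-\theta_i)+K(\theta+\theta_i)$ in case A. With the continuous kernel $\max(K,\log\epsilon)$ in place of $K$, the claim follows from weak convergence. By the spacing of the points, this truncation changes both sides by $O(\epsilon\log(1/\epsilon))$.

Let $\theta_i^*$ be an endpoint of the $i$th interval, chosen in $[0,\pi]$ in case A. Applying (A.1) at $\theta_i^*$ and at $\theta_j$ gives
$$\frac1N\log|L_j(\theta_i^*)|=P(\theta_i)-P(\theta_j)+o(1),\tag{A.2}$$
uniformly in $i$ and $j$.

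The identity $f(\theta_i^*)-\sum_jL_j(\theta_i^*)f(\theta_j)=0$ defines an annihilating family with $|s_j|=t_j=|L_j(\theta_i^*)|$ for $j\ne i$. By Lemma 2.1, and (A.2) with $j=i$,
$$(1-R_0^q)\sum_{j\ne i}|L_j(\theta_i^*)|^q\le\big(1+|L_i(\theta_i^*)|\big)^q=e^{o(N)} .$$
Using (A.2) again, we get $P(\theta_i)\le P(\theta_j)+o(1)$ uniformly in $i,j$. Hence $P$ is constant on the support of $\mu$. (In case A, both $\mu$ and $P$ are even.)

Let $\mu_m=\int e^{-im\theta}d\mu$ and $F(z)=1+2\sum_{m\ge1}\mu_mz^m$. This function belongs to the Hardy space $H^2$. On the circle, $\operatorname{Re}F$ is the density of $\mu$ with respect to $d\theta/2\pi$. Moreover,
$$P(\theta)=-\operatorname{Re}\sum_{m\ge1}\frac{\mu_me^{im\theta}}{m},$$
so $P$ is absolutely continuous and $\operatorname{Im}F=2P'$.

Thus $\operatorname{Im}F=0$ almost everywhere on the support of $\mu$, and $\operatorname{Re}F=0$ almost everywhere off it. The function $F^2\in H^1$ has real boundary values and is therefore constant. It follows that $F=1$, and $\mu$ is uniform. ☐

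## Appendix B. Proof of Lemma 4.4

We use the power singularities that are extremal for the conjugate function [9], and average over the position of the singularity.

For $w\in\mathbf C$, put $\Delta(w)=\max(0,\,h|\operatorname{Im}w|-|\operatorname{Re}w|)$. Then $Z=|\operatorname{Re}W|+\Delta(W)$ and $Z\ge|W|/\sqrt2$. So it suffices to make $\|\Delta(W)\|_{L^q(\sigma)}/\|W\|_{L^q(\sigma)}$ arbitrarily small. Below, $C$ denotes constants independent of $r\in[1/2,1)$.

Let $V(u)=(1-re^{iu})^{-1/q}$, and write $|\arg(1-re^{iu})|=\pi/2-\psi$, where $0<\psi\le\pi/2$. Since $h=\tan(\pi/2q)$,
$$\Delta(iV)=|V|\,\frac{\sin(\psi/q)}{\cos(\pi/2q)} .$$
It follows that
$$\Delta(iV)^q\le C|V|^q\sin\psi=C\operatorname{Re}\frac1{1-re^{iu}} .$$
The integral of $\Delta(iV)^q$ over a period is therefore bounded. In contrast, the integral of $|V|^q$ over any nondegenerate interval containing $0$ tends to infinity as $r\to1$.

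*Case T.* Let $I=[0,2\pi]$, and for $x\in I$ put
$$W_x(\theta)=ie^{i(\theta-x)/2}\,V(\theta-x).$$
The functions $|W_x|$ and $\Delta(W_x)$ are $2\pi$-periodic in $\theta-x$. For $|\theta-x|\le\pi$, we have $|W_x(\theta)-iV(\theta-x)|\le C$.

*Case A.* If $\sigma$ is carried by $\{0,\pi\}$, then $W=e^{i\theta}$ proves the lemma. Otherwise, choose a nondegenerate compact interval $I\subset(0,\pi)$ with $\sigma(I)>0$, and for $x\in I$ put
$$W_x(\theta)=iV(\theta-x)-iV(\theta+x).$$
This series has real coefficients and no constant term. Its second summand is bounded for $\theta\in[0,\pi]$ and $x\in I$.

Since $\Delta$ is Lipschitz, in both cases Fubini's theorem and Fatou's lemma give
$$\int_I\|\Delta(W_x)\|_{L^q(\sigma)}^q\,dx\le C,\qquad\int_I\|W_x\|_{L^q(\sigma)}^q\,dx\to\infty\quad(r\to1).$$
The desired ratio is thus arbitrarily small for suitable $r$ and $x$. For these values the series of $W_x$ converges uniformly, and a sufficiently long partial sum is the required admissible $W$. ☐
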